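# Diversity at Scale: Spread Batches from a Random Pool of Size at Most $k^{d-1-\varepsilon}$ Leave Asymptotically Poisson Version Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch active learning methods often diversify their queries, in the hope of shrinking the version space faster than independent sampling does. Citovsky et al. (2021) support this hope for Cluster-Margin in one dimension and ask about more general settings. We study one round of noiseless queries to a random homogeneous halfspace, in fixed dimension $d\ge3$, as the batch size $k$ grows. The pool has at most $k^{d-1-\varepsilon}$ independent points with a bounded density on the sphere.

We show that every batch that does not clump and has a bounded limiting density leaves the same limiting version space as independent draws from that density. In particular, taking one random point from each of $k$ equal clusters of constant size gives no asymptotic reduction in diameter. For a uniform target, we also show that no batch at all beats uniform sampling by a constant factor in expected version space volume or mean chord length. For these two criteria, the exponent $d-1$ is optimal.

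## 1 Introduction

When labels are requested in large batches, nearby examples may return the same information. A common remedy is to collect uncertain candidates and then keep a diverse subset. The Cluster-Margin algorithm of Citovsky et al. [1] does this by clustering the candidates and sampling across the clusters. It performs well with batches of up to a million labels.

To explain this, [1] calls a sampler *$\beta$-efficient* if its version space has at most $\beta$ times the diameter left by a random batch. The authors connect Cluster-Margin to such a sampler for thresholds on a line, where clustering spaces the queries evenly. They suggest that the benefit is greatest when the batch is large relative to the dimension, and leave the connection in more general settings open.

We study that regime for halfspaces with a random target. Even spacing helps when the hypothesis has one parameter. With two or more parameters, the target is constrained by the queries lying in a thin slab, and these are typically far from one another. We prove that a sampler cannot regularize their positions in the slab unless the pool is very large.

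We contribute the following, for fixed $d\ge3$ and $k\to\infty$.

- **A universal limit.** For a pool of size at most $k^{d-1-\varepsilon}$, every spread batch with a bounded limiting density leaves, after rescaling, the zero cell of a Poisson hyperplane process (Theorem 3.2). This holds for all such subsets simultaneously, so it covers samplers with unlimited computation.
- **Consequences for Cluster-Margin.** With a constant number of candidates per query, sampling from equal clusters has $\beta=1$. For uniform candidates and target, independent acceptance and rejection approaches the best expected diameter of any sampler (Corollary 3.3).
- **An exact lower bound.** For a uniform target, no subset of such a pool improves on the leading constant of uniform sampling, in expected volume or mean chord length (Theorem 3.4).
- **A matching example.** Both constants can be improved when a uniform pool is much larger than $k^{d-1}$ (Theorem 3.5).

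### 1.1 Related Work

The closest work is [1]. Its Definition 4.1 concerns the version space of a labeled batch, while its one-dimensional calculation takes the largest gap between queries. The factor $\log k$ found there thus refers to the worst target for a given batch. We draw the target independently of the batch, and make no claim about the largest cell.

For isotropic log-concave data, Balcan and Long [2] determine the passive and active label complexities of homogeneous halfspaces up to constants. Such bounds cannot decide whether diversification saves a constant factor. Diakonikolas, Kane and Ma [3] prove that pools are much weaker than membership queries for biased halfspaces in high dimension, using near-orthogonality of the pool points. Cui, Saglietti and Zdeborová [4] compute the version space volumes attainable by subsets of a pool with the non-rigorous replica method, and Cui and Lu [5] obtain exact asymptotics for two-stage procedures. In both works the pool size is proportional to the dimension. We know of no earlier limit theorem that covers arbitrarily selected batches in fixed dimension.

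For independent uniform hyperplanes, the Poisson limit is known; see [6, 7]. Davidson asked whether stationary line processes without parallel lines must be mixtures of Poisson processes. Papangelou [8] approached this through the invariance of conditional intensities, and Kallenberg [9] gave a lattice counterexample. Our key lemma is a finite analogue of that invariance.

The proof borrows three further ideas. Describing a structured subset by a small fingerprint comes from the container method [10, 11]. Estimating the high frequencies of incidence counts in $L^2$ comes from Roth's work on Heilbronn's problem and the high-low method [12, 13]. Recovering an emptiness probability from a subsample is the idea behind Good–Toulmin extrapolation [14].

## 2 Setting

Fix $d\ge3$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, let $\sigma$ be its uniform probability measure, and let $\sigma_w$ be the uniform probability measure on the equator $\mathbb S\cap w^\perp$. Densities are taken with respect to $\sigma$. A coordinate of a uniform point has Lebesgue density $c_d(1-z^2)^{(d-3)/2}$, where
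$$c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.$$

**Pool.** Labels depend only on directions, so examples lie in $\mathbb S$. Let $X_1,X_2,\dots$ be independent with a fixed bounded density $\mu$. The pool consists of the first $n=n(k)$ points, and a *batch* is any $k$ of them. Except in Theorem 3.5, we assume that for some fixed $\varepsilon>0$ and all large $k$,
$$k\le n\le k^{d-1-\varepsilon}.\tag{1}$$

Standard Gaussian data give $\mu\equiv1$. The Cluster-MarginV algorithm of [1] draws $n=\gamma k$ candidates conditioned on $|\hat w\cdot x|<b$. For Gaussian data and fixed $b$, their directions have a bounded positive density.

**Target.** The target $w\in\mathbb S$ is independent of the pool and the sampler, and is uniform unless stated otherwise. Its version space is the convex cone
$$V_S(w)=\{w'\in\mathbb R^d:\ \operatorname{sign}(x\cdot w')=\operatorname{sign}(x\cdot w)\text{ for all }x\in S\}.$$

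**Criteria.** The distance between two hypotheses is their angle divided by $\pi$, which is their disagreement probability on Gaussian data. We consider:

- the diameter $D_S(w)$ of the version space;
- the expected volume $\operatorname{Vol}(S)=\mathbb E_w\,\sigma(V_S(w)\cap\mathbb S)$;
- the mean chord length $L(S)$, which is the expected length of the arc that $V_S(w)$ cuts from a uniformly random great circle through $w$.

For $k$ independent uniform points, $\mathbb E L(S)=2/(k+1)$ in every dimension. When $d=2$, the chord is the whole version space, and even spacing reduces it to $1/k$. We ask whether any such gain survives for $d\ge3$.

## 3 Theoretical Analysis

All proofs are in Appendix A.

### 3.1 The Poisson Limit and Consequences for Cluster-Margin

Let $\Delta(x,x')$ be the sine of the angle between $x$ and $x'$.

**Definition 3.1.** A sequence of batches $S_k$ is *spread* if
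$$\lim_{\delta\to0}\ \limsup_{k\to\infty}\ \frac1{k^2}\sum_{\substack{x\ne x'\in S_k\\ \Delta(x,x')\le\delta}}\frac1{\Delta(x,x')}=0.$$
It has *limiting density* $\rho$ if its empirical measures converge weakly to $\rho\sigma$.

The first condition only excludes clumping. For example, batches with pairwise separation $\Delta\ge ck^{-1/(d-1)}$ are spread, since a packing bound makes the normalized sum $O(\delta^{d-2})$.

Given $w$ and a bounded density $\rho$, take a Poisson process of pairs $(x,t)$ with intensity $c_d\,\rho(x)\,\sigma_w(dx)\,dt$. Its zero cell is
$$Z_w(\rho)=\{u\in w^\perp:\ t(t+x\cdot u)\ge0\text{ for every point }(x,t)\}.$$

**Theorem 3.2.** *Assume (1). Almost surely, the following holds for every spread sequence of batches $S_k$ with a bounded limiting density $\rho$, and every absolutely continuous target distribution. In distribution,*
$$\{u\in w^\perp:\ w+u/k\in V_{S_k}(w)\}\ \longrightarrow\ Z_w(\rho),\qquad \pi k\,D_{S_k}(w)\ \longrightarrow\ \operatorname{diam}Z_w(\rho).$$
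*Sets converge in Hausdorff distance within each ball about the origin, and diameters converge in $[0,\infty]$. The statement also holds along subsequences of $k$.*

Independent draws from $\rho$ are a special case. A spread batch is therefore asymptotically equivalent to independent sampling from its own density. The target may, for instance, be uniform on the version space of a fixed set of earlier labels.

**Corollary 3.3.** *Let $n=\lfloor\gamma k\rfloor$ for a constant $\gamma\ge1$, and let $S^u$ be a uniformly random batch.*

*(a) Almost surely, every sequence of batches is spread, and each subsequence has a further subsequence with a limiting density $\rho\le\gamma\mu$.*

*(b) Let $\gamma$ be an integer. Partition the pool in any way into $k$ clusters of size $\gamma$, and form $S^b$ by drawing one point uniformly and independently from each. For an absolutely continuous target, $kD_{S^b}(w)$ and $kD_{S^u}(w)$ have the same limit law. If $\mu$ is positive on a band around some equator, then for no $\beta<1$ does $D_{S^b}(w)\le\beta D_{S^u}(w)$ hold with probability tending to one.*

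*(c) For $\mu\equiv1$ and a uniform target,*
$$\lim_{k\to\infty}\frac{\mathbb E\min_S\mathbb E_wD_S(w)}{\mathbb E\,D_{S^u}(w)}=\inf_{\rho\le\gamma}\frac{\mathbb E\operatorname{diam}Z_w(\rho)}{\mathbb E\operatorname{diam}Z_w(1)},$$
*where the minimum is over batches and the infimum is over probability densities.*

Part (b) shows that, for random targets, the one-dimensional connection in [1] does not extend to halfspaces in any dimension $d\ge3$. Part (c) gives the best $\beta$, in expectation, available from $\gamma k$ uniform candidates. Any improvement must come from changing the sampling density.

### 3.2 Optimality of Uniform Sampling and the Required Pool Size

For volume and chord length, changing the density does not help either. The next result places no condition on the batch.

**Theorem 3.4.** *Assume (1), and let the target be uniform. Almost surely,*
$$\liminf_{k\to\infty}\ \min_S\ kL(S)\ge2,\qquad \liminf_{k\to\infty}\ \min_S\ k^{d-1}\operatorname{Vol}(S)\ge c_d\,\pi^{d-1}(d-2)!.$$
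*Independent uniform points attain both constants in expectation.*

The exponent in (1) cannot be increased beyond $d-1$.

**Theorem 3.5.** *Let $d\ge3$, $\mu\equiv1$ and $n/k^{d-1}\to\infty$, and let the target be uniform. There are a sampler and a constant $\beta_d<1$ such that*
$$\limsup_{k\to\infty}k\,\mathbb EL(S)\le2\beta_d,\qquad \limsup_{k\to\infty}k^{d-1}\,\mathbb E\operatorname{Vol}(S)\le\beta_d\,c_d\,\pi^{d-1}(d-2)!.$$

This sampler spaces a small fraction of its queries evenly along one great circle, to accuracy $o(1/k)$. The large pool is what allows it to reproduce the one-dimensional arrangement.

## 4 Conclusion

For a random halfspace in fixed dimension $d\ge3$, and a pool satisfying (1), the limiting version space of a spread batch depends only on its limiting density, when that density is bounded. For a uniform target, uniform sampling is asymptotically optimal in volume and chord length, and the pool exponent $d-1$ is sharp for this conclusion.

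Our results concern one round with a fixed candidate distribution. They are compatible with the experiments in [1], where clustering can also reweight unevenly distributed data. We have not determined whether the infimum in Corollary 3.3(c) equals one, or what happens for pools of size $k^{d-1-o(1)}$ that are $O(k^{d-1})$.

## Appendix A: Extended Theoretical Analysis

Write $t_x=k\,x\cdot w$. Integrals with no indicated measure are over $w$ with respect to $\sigma$. Constants $C$ may change from line to line, but never depend on $k$ or on the batch.

For every interval $I$ and every $B>0$,
$$\sigma(t_x\in I)\le\frac{c_d|I|}k,\qquad \sigma(|t_x|\le B,\ |t_{x'}|\le B)\le\frac{C_dB^2}{k^2\Delta(x,x')}.\tag{2}$$

The first bound follows from the density of a coordinate. For the second, the projection $z$ of $w$ on the span of $x,x'$ has density
$$\frac{d-2}{2\pi}(1-|z|^2)^{(d-4)/2}.\tag{3}$$
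The event confines $z$ to a rhombus of area $4B^2/(k^2\Delta)$, within distance $2B/(k\Delta)$ of the origin. If this distance is at most $1/2$, the density is bounded there. Otherwise the second bound follows from the first.

For a finite set $K\subset\mathbb R^d$ containing $0$, let
$$\ell_K(x)=\max_{u\in K}x\cdot u-\min_{u\in K}x\cdot u.$$
We measure the near-duplicates in a batch by
$$\operatorname{dup}(S)=\frac1k\sum_{x\in S}\min\Big\{1,\ \max_{x'\in S\setminus\{x\}}\frac1{k\Delta(x,x')}\Big\}.$$

Theorems 3.2 and 3.4 both follow from one comparison.

**Theorem A.1.** *Assume (1). Fix a finite $K\ni0$ in the ball of radius $B$ about the origin, a measurable $\varphi:\mathbb S\to[0,1]$, and an integer $R\ge1$. Put*
$$P_S=\int\varphi\,\mathbf 1\{w+K/k\subset V_S(w)\},\qquad Q_S=\int\varphi\exp\Big(-\frac1{2R}\sum_{x\in S}\ell_K(x)\mathbf 1\{|t_x|\le R\}\Big).$$
*Almost surely, for all large $k$ and every batch $S$,*
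$$-\frac CR\le P_S-Q_S\le\frac CR+C_R\operatorname{dup}(S).$$
*Here $C$ depends only on $d,\varepsilon,B$, and $C_R$ also depends on $R$.*

### A.1 Proof of Theorem A.1

Set $a=\varepsilon/(2d)$. Call $x'$ *near* $x$ if $\Delta(x,x')\le k^{a-1}$, and *far* otherwise. In particular, $x$ is near itself.

The expected number of other pool points near a given one is at most $Cnk^{(a-1)(d-1)}\le Ck^{-\varepsilon/2}$. Let $N=\lceil2(d+1)/\varepsilon\rceil$. The probability that some point has $N$ other points near it is at most $n(Ck^{-\varepsilon/2})^N=O(k^{-2})$. By Borel–Cantelli, we may assume that
$$\text{every pool point has at most }N\text{ pool points near it.}\tag{4}$$

We need three lemmas.

**Lemma A.2.** *Let $\psi$ be bounded and compactly supported, with $\int_{\mathbb R}t^j\psi(t)\,dt=0$ for $0\le j<d$. For large $k$, the operator $(\mathcal Tf)(x)=k\int f(w)\psi(t_x)$ satisfies*
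$$\|\mathcal Tf\|_{L^2(\sigma)}^2\le Ck^{-(d-2)}\|f\|_{L^2(\sigma)}^2.$$

*Proof.* Let $\lambda=(d-2)/2$. By the Funk–Hecke formula, $\mathcal T$ multiplies spherical harmonics of degree $l$ by
$$\int_{\mathbb R}\psi(t)h_l(t/k)\,dt,\qquad h_l(z)=c_d(1-z^2)^{(d-3)/2}\frac{C_l^\lambda(z)}{C_l^\lambda(1)}.$$

For each fixed $\lambda>0$, the Gegenbauer polynomials satisfy $C_l^\lambda(1)\asymp(1+l)^{2\lambda-1}$ and $(C_l^\lambda)'=2\lambda C_{l-1}^{\lambda+1}$. They also satisfy $|C_l^\lambda(z)|\le C(1+l)^{\lambda-1}$ for $|z|\le1/2$ [15, §§4.7, 7.33]. Hence, on this interval,
$$|h_l^{(j)}|\le C(1+l)^{j-\lambda}\qquad(0\le j\le d).$$

For $l>k$, the case $j=0$ bounds the multiplier by $Ck^{-\lambda}$. For $l\le k$, the Taylor polynomial of $h_l$ of degree $d-1$ contributes zero. The remainder contributes at most $Ck^{-d}(1+l)^{d-\lambda}\le Ck^{-\lambda}$. ∎

**Lemma A.3.** *For all $\tau\in(0,1)$ and $\xi>0$, there is an exponentially decaying sequence $g(0),g(1),\dots$ such that*
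$$\big|\mathbb E\,g(\operatorname{Bin}(m,\tau))-\mathbf 1\{m=0\}\big|\le\xi\quad\text{for every }m\ge0.$$

*Proof.* For $g(j)=z^j$ with $0<z<1$, the expectation is $q^m$, where $q=1-\tau+\tau z$. It therefore suffices that the sequences $(q^m)_{m\ge0}$, for $q\in(1-\tau,1)$, span a dense subspace of $c_0$.

An $\ell^1$ sequence annihilating all of them defines a power series that vanishes on an interval, so it is zero. Hahn–Banach gives the claim. ∎

The next lemma is the only place, apart from (4), where this proof uses the randomness of the pool. Fix a finite family $\mathcal I$ of bounded intervals. A *marking* of $S$ assigns an interval $I_x\in\mathcal I$ to each $x\in S$. Define
$$F_x(w)=\mathbf 1\{t_{x'}\notin I_{x'}\text{ for every }x'\in S\text{ far from }x\}.$$

**Lemma A.4.** *Fix $\mathcal I$, $\varphi$, $\eta>0$, and a bounded compactly supported $\psi$ with integral zero. Almost surely, for all large $k$, every marked batch has at most $\eta k$ points $x$ for which*
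$$A(x):=k\int\varphi F_x\,\psi(t_x)$$
*has absolute value greater than $\eta$.*

*Proof.* **Step 1: vanishing moments.** Choose a smooth compactly supported $\chi$ with integral one and vanishing moments of orders $1,\dots,d-1$. Put $\chi_M(t)=\chi(t/M)/M$.

The function $\psi-\psi*\chi_M$ satisfies the hypothesis of Lemma A.2. Since $\psi$ has integral zero, $\|\psi*\chi_M\|_1\to0$ as $M\to\infty$. Replacing $\psi$ by this function changes every $A(x)$ by at most $c_d\|\psi*\chi_M\|_1$. After halving $\eta$, we may thus assume that Lemma A.2 applies to $\psi$.

**Step 2: fingerprints.** Set
$$\tau=\min\Big\{\frac1{8N},\frac{\varepsilon\eta}{8d}\Big\},$$
and take $g$ from Lemma A.3 with $c_d\|\psi\|_1\xi\le\eta/4$. For any marked set $T$ of pool points, define
$$m_T(w)=\#\{x'\in T:t_{x'}\in I_{x'}\},\qquad \hat A_T=\mathcal T\big(\varphi\,g(m_T)\big),\qquad E_T=\{x\in\mathbb S:|\hat A_T(x)|>\eta/2\}.$$
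Since $g$ is bounded, Lemma A.2 and Chebyshev's inequality give, uniformly in $T$,
$$\sigma(E_T)\le Ck^{-(d-2)}.\tag{5}$$

**Step 3: a small fingerprint detects many bad points.** Fix a pool satisfying (4). Suppose a marked batch $S$ has more than $\eta k$ *bad* points, meaning points with $|A(x)|>\eta$. Form $T$ by keeping each point of $S$, with its mark, independently with probability $\tau$.

Fix a bad $x$. Let $T_x$ be the part of $T$ far from $x$, and let $Y=\hat A_{T_x}(x)$. For each $w$, the count $m_{T_x}(w)$ is binomial, and its number of trials is zero exactly when $F_x(w)=1$. The choice of $g$ gives
$$|\mathbb EY-A(x)|\le\eta/4.$$

For $x'$ far from $x$, let $Y_{x'}$ be the value of $Y$ after deleting $x'$ from $T_x$. It equals $Y$ if $x'\notin T_x$. Otherwise,
$$|Y-Y_{x'}|\le k\int|\psi(t_x)|\,\mathbf 1\{t_{x'}\in I_{x'}\}\,|g(m_{T_x})-g(m_{T_x}-1)|.$$
By (2), each such difference is at most $C/(k\Delta(x,x'))\le Ck^{-a}$. Their sum is at most
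$$c_d\|\psi\|_1\sup_{m\ge1}m\,|g(m)-g(m-1)|\le C.$$
Since $Y_{x'}$ does not depend on whether $x'$ was kept, the Efron–Stein inequality gives
$$\operatorname{Var}Y\le\sum_{x'}\mathbb E(Y-Y_{x'})^2\le Ck^{-a}.$$

With probability at least $1-N\tau\ge7/8$, no point near $x$ is kept. In that case $T=T_x$ and $x\notin T$. So, for large $k$, each bad point belongs to $E_T\setminus T$ with probability at least $3/4$.

By Markov's inequality, with probability at least $1/2$, at least half the bad points belong to $E_T\setminus T$. Also $|T|\le2\tau k$ with probability $1-o(1)$. Hence there is a marked set $T$ such that
$$|T|\le2\tau k,\quad\text{and at least }\eta k/2\text{ pool points outside }T\text{ lie in }E_T.\tag{6}$$

**Step 4: no such fingerprint exists.** For large $k$, there are at most
$$(n|\mathcal I|+1)^{2\tau k}\le k^{2\tau dk}\le k^{\varepsilon\eta k/4}$$
choices for the indices and marks of $T$. Fix one choice and condition on the points with those indices. This determines $E_T$.

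By (5) and the boundedness of $\mu$, each remaining point falls in $E_T$ independently with probability at most $Ck^{-(d-2)}$. With $m=\lceil\eta k/2\rceil$, the probability that at least $m$ do so is at most
$$\Big(\frac{eCnk^{-(d-2)}}m\Big)^m\le(Ck^{-\varepsilon})^{\eta k/2}.$$
Thus (6) holds for some $T$ with probability at most $\exp(-(\varepsilon\eta/4-o(1))k\log k)$. Borel–Cantelli completes the proof. ∎

*Proof of Theorem A.1.* We shift the hyperplanes independently, and use Lemma A.4 to control the effect.

**Rounding.** Outside a null set of targets, $w+K/k\subset V_S(w)$ holds exactly when every $t_x$ avoids
$$\Big[-\max_{u\in K}x\cdot u,\ -\min_{u\in K}x\cdot u\Big].$$
This interval has length $\ell_K(x)$. Round its endpoints to $R^{-1}\mathbb Z$, obtaining a half-open interval $J_x\subset[-B-1,B+1]$. By (2), rounding changes $P_S$ by at most $C/R$.

**Shifting.** Let $s$ be uniform on $R^{-1}\mathbb Z\cap[-R,R)$, and set
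$$q_J(t)=\Pr(t\in J+s),\qquad \psi_J=\mathbf 1_J-q_J.$$
Then $\psi_J$ has integral zero, and $0\le q_J\le|J|/(2R)$. The upper bound is an equality for $|t|\le R-B-2$, and $q_J$ vanishes for $|t|>R+B+1$. Consequently,
$$\Big\|q_{J_x}-\frac{\ell_K(x)}{2R}\mathbf 1_{[-R,R]}\Big\|_1\le\frac CR.\tag{7}$$

For $\omega\in[0,1]$, mark the points independently. With probability $1-\omega$ let $I_x=J_x$, and otherwise let $I_x=J_x+s_x$, where $s_x$ is an independent copy of $s$. All marks lie in a fixed finite family. Define
$$P(\omega)=\mathbb E\int\varphi\prod_{x\in S}\mathbf 1\{t_x\notin I_x\}=\int\varphi\prod_{x\in S}\big(1-\mathbf 1_{J_x}(t_x)+\omega\psi_{J_x}(t_x)\big).$$

We have $|P(0)-P_S|\le C/R$. For numbers $q_i\in[0,1]$,
$$\Big|\prod_i(1-q_i)-e^{-\sum_iq_i}\Big|\le\sum_iq_i^2.$$
Together with (2) and (7), this gives $|P(1)-Q_S|\le C/R$.

**The derivative.** Let $F_x'$ indicate that $t_{x'}\notin I_{x'}$ for all $x'\in S\setminus\{x\}$. Put $H_x=F_x-F_x'\ge0$. Then
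$$P'(\omega)=\mathbb E\sum_x\int\varphi F_x\psi_{J_x}(t_x)\;-\;\mathbb E\sum_x\int\varphi H_x\mathbf 1_{J_x}(t_x)\;+\;\mathbb E\sum_x\int\varphi H_xq_{J_x}(t_x).$$

For the first term, apply Lemma A.4 to each of the finitely many functions $\psi_J$. Every summand has absolute value at most $C/k$. So, for small enough $\eta$, the sum has absolute value at most $1/R$ for every marked batch.

For the other terms, $H_x$ vanishes unless $t_{x'}\in I_{x'}$ for one of the at most $N$ other points near $x$. Hence $\int H_x\le C/k$, and the third term lies in $[0,C/R]$. By both bounds in (2), the sum that is subtracted lies in $[0,C_R\operatorname{dup}(S)]$. Therefore
$$-\frac1R-C_R\operatorname{dup}(S)\le P'(\omega)\le\frac CR.$$
Integrating over $\omega$ proves the theorem. ∎

### A.2 Proof of Theorem 3.2

Work on the probability-one event where Theorem A.1 holds for all $R$, all finite $K\subset\mathbb Q^d$ containing $0$, and a countable $L^1$-dense family of functions $\varphi$.

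Let $\nu_k$ be the empirical measure of $S_k$, and let $\nu=\rho\sigma$. For each $\delta>0$, the quantity $\operatorname{dup}(S_k)$ is at most $1/(k\delta)$ plus the normalized sum in Definition 3.1. Thus $\operatorname{dup}(S_k)\to0$.

**The intensity.** For a signed measure $m$ on $\mathbb S$, put
$$(\mathcal A_km)(w)=\frac k{2R}\,m\{x:|t_x|\le R\}.$$
The exponent in $Q_{S_k}$ is $-\mathcal A_k(\ell_K\nu_k)$. With $m_k=\ell_K(\nu_k-\nu)$,
$$\|\mathcal A_km_k\|_2^2=\iint G_k\,dm_k\,dm_k,\qquad G_k(x,x')=\Big(\frac k{2R}\Big)^2\sigma(|t_x|\le R,\ |t_{x'}|\le R).$$

By (2), $G_k\le C/\Delta$ and $G_k(x,x)\le c_dk/(2R)$. By (3), $G_k\to(d-2)/(2\pi\Delta)$ uniformly wherever $\Delta$ is bounded below.

Split the double integral using a continuous cutoff that equals one for $\Delta\le\delta/2$ and zero for $\Delta\ge\delta$. The outer part tends to zero by weak convergence. The inner part has three kinds of terms:

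- The diagonal of $\nu_k\otimes\nu_k$ contributes at most $C/R$.
- Its off-diagonal part is controlled by Definition 3.1.
- The terms involving $\nu$ are $O(\delta^{d-2})$, since $\rho$ is bounded.

Letting $\delta\to0$ gives $\limsup_k\|\mathcal A_km_k\|_2^2\le C/R$.

For bounded $f$, the function $\mathcal A_k(f\sigma)$ converges in $L^2$ to $w\mapsto c_d\int f\,d\sigma_w$. Indeed, convergence is uniform for continuous $f$, and all these averaging operators have norm at most $c_d$.

Apply Theorem A.1, and let $k\to\infty$ and then $R\to\infty$. We obtain
$$P_{S_k}\longrightarrow\int\varphi(w)\exp\Big(-c_d\int\ell_K\rho\,d\sigma_w\Big).\tag{8}$$
By linearity and approximation, (8) holds for all integrable $\varphi$. We may therefore include any target density in $\varphi$.

**The shape.** Put $C_k=k(V_{S_k}(w)-w)$ and $Z=Z_w(\rho)+\mathbb Rw$. The exponential in (8) is $\Pr(K\subset Z\mid w)$. By inclusion–exclusion,
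$$\big(w,(\mathbf 1\{u\in C_k\})_{u\in\mathbb Q^d}\big)\longrightarrow\big(w,(\mathbf 1\{u\in Z\})_{u\in\mathbb Q^d}\big)$$
in distribution. Use Skorokhod's representation to make this convergence almost sure, with targets $w_k\to w$.

The convex set $Z$ contains a ball about $0$. Each compact subset of its interior lies in the convex hull of finitely many rational points of $Z$, and so eventually lies in $C_k$.

Conversely, suppose that $y_k\in C_k$ converge along a subsequence to $y\notin Z$. The interior of the convex hull of $y$ and a small ball about $0$ contains a rational point outside $Z$. That point eventually belongs to $C_k$ along the subsequence, which is a contradiction.

Thus $C_k\to Z$ locally in Hausdorff distance. Since $0$ is an interior point, the sections $C_k\cap w_k^\perp$ also converge locally to $Z_w(\rho)$.

If $Z_w(\rho)$ is bounded, convexity makes these sections eventually uniformly bounded. The spherical version space is then the radial projection of $w_k+(C_k\cap w_k^\perp)/k$, and this projection changes distances by a factor $1+o(1)$. If $Z_w(\rho)$ is unbounded, local convergence gives $kD_{S_k}\to\infty$. In both cases the diameters converge as claimed. ∎

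### A.3 Proof of Corollary 3.3

**(a)** The sum in Definition 3.1 is at most the corresponding sum over the whole pool. By the strong law for U-statistics, the latter, divided by $k^2$, converges almost surely to
$$\gamma^2\,\mathbb E\big[\Delta(X_1,X_2)^{-1};\ \Delta(X_1,X_2)\le\delta\big]=O(\delta^{d-2}).$$
So all sequences of batches are spread. Each batch measure is at most $\gamma$ times the empirical measure of the pool, which converges to $\mu\sigma$. Compactness gives the second assertion.

Taking $\gamma=1$ also shows that Theorem 3.2 applies to independent draws from any bounded density.

**(b)** Given the clusters, the average of a continuous function over $S^b$ is an average of $k$ independent bounded variables. Its mean is the pool average. Hoeffding's inequality and Borel–Cantelli show that $S^b$ has limiting density $\mu$. The batch $S^u$ is distributed as $k$ independent draws from $\mu$. By Theorem 3.2, both diameters, multiplied by $\pi k$, converge in law to $Y=\operatorname{diam}Z_w(\mu)>0$.

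Since $d\ge3$, every equator meets the given band. The intensity defining $Z_w(\mu)$ is thus nonzero for almost every $w$. Its signed normals form an infinite independent sequence with a symmetric, absolutely continuous law. They positively span $w^\perp$, so $Y<\infty$ almost surely.

The proposed inequality would imply that $\beta Y$ stochastically dominates $Y$. This is impossible for $\beta<1$ and $0<Y<\infty$.

**(c)** We first check uniform integrability for independent uniform points. Cover the unit sphere of $w^\perp$ by finitely many caps of angular radius $\pi/8$. Fix a cap with center $e$, and let $0<\theta\le1$.

Suppose that $0<x\cdot w<\theta/4$, and that the projection of $x$ on $w^\perp$ is within angle $\pi/8$ of $-e$. Then $x$ separates $w$ from $w\cos\theta+u\sin\theta$ for every $u$ in the cap. Such points $x$ have measure at least $c\theta$. A union bound and convexity give
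$$\Pr(kD_{S^u}(w)>t)\le Ce^{-ct}.\tag{9}$$
Hence $\pi k\,\mathbb ED_{S^u}(w)\to\mathbb E\operatorname{diam}Z_w(1)$, which is positive and finite.

For the lower bound, apply part (a) and Theorem 3.2 to minimizing batches, along a subsequence attaining the lower limit. Then use Fatou's lemma over the target and over the pool.

For the upper bound, fix $\rho\le\gamma$ and $0<\eta<1/3$. Take the first $\lfloor\eta k\rfloor$ pool points. Accept each remaining point $x$ independently with probability $(1-2\eta)\rho(x)/\gamma$. Given their number, the accepted points are independent with density $\rho$.

With probability tending to one, this number lies between $(1-3\eta)k$ and $(1-\eta)k$. Discard surplus accepted points, or add arbitrary points, to obtain a batch $S$. The initial points make $kD_S(w)$ uniformly integrable by (9). Adding points only shrinks the version space, so Theorem 3.2 gives
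$$\limsup_k\pi k\,\mathbb ED_S(w)\le\frac{\mathbb E\operatorname{diam}Z_w(\rho)}{1-3\eta}.$$
Let $\eta\to0$ and take the infimum over $\rho$. ∎

### A.4 Proof of Theorem 3.4

For $0\le s\le k$, let $p_S(s)$ be the probability that a uniformly random pair of unit vectors at angle $\pi s/k$ gives identical labels on $S$. Convexity of the version space shows that $p_S$ is nonincreasing. Moreover,
$$L(S)=\frac2k\int_0^kp_S(s)\,ds,\qquad \operatorname{Vol}(S)=\frac{\pi c_d}k\int_0^k\sin^{d-2}\Big(\frac{\pi s}k\Big)p_S(s)\,ds.\tag{10}$$

For independent uniform points, $\mathbb Ep_S(s)=(1-s/k)^k$. Dominated convergence gives the two stated constants. By Fatou's lemma, it remains to prove that, almost surely,
$$\liminf_k\min_Sp_S(s)\ge e^{-s}\quad\text{for all }s>0.\tag{11}$$

Fix $s>0$ and $\eta\in(0,1)$. Draw $w$ uniformly from $\mathbb S$ and $u$ uniformly from the sphere of radius $\pi s$, and condition on $|w\cdot u|\le\eta|u|$. Let $\kappa>0$ be the probability of this condition.

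The resulting law is rotation invariant. For large $k$, the angle between $w$ and $w+u/k$ is at least $\pi s(1-\eta)/k$. Therefore
$$p_S(s(1-\eta))\ge\Pr(w+u/k\in V_S(w)).$$

Apply Theorem A.1 with $K=\{0,u\}$ and $\varphi(w)=\mathbf 1\{|w\cdot u|\le\eta|u|\}$. By Fubini's theorem, almost surely its conclusion holds for almost every $u$. Averaging over $u$, using bounded convergence, and applying Jensen's inequality, we get uniformly in $S$
$$p_S(s(1-\eta))\ge\exp\Big(-\frac1{2R}\sum_{x\in S}\mathbb E\big[|x\cdot u|\,\mathbf 1\{|t_x|\le R\}\big]\Big)-\frac C{\kappa R}-o(1).\tag{12}$$

Let $\zeta$ be the absolute value of one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Then
$$\mathbb E\zeta=\frac{\Gamma((d-1)/2)}{\sqrt\pi\,\Gamma(d/2)}=\frac1{\pi c_d}.$$
Given $w$, the component of $u$ in $w^\perp$ has a uniform direction. On the event $|t_x|\le R$, it follows that
$$\mathbb E\big[|x\cdot u|\ \big|\ w\big]\le\pi s\Big(\mathbb E\zeta+\frac Rk\Big).$$

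The marginal law of $w$ is uniform, so this event has probability at most $2Rc_d/k$. The exponential in (12) is therefore at least $e^{-s}-o(1)$.

Let $k\to\infty$ and then $R\to\infty$. This proves $\liminf_k\min_Sp_S(s(1-\eta))\ge e^{-s}$, simultaneously for all rational $s$ and $\eta$. Monotonicity of $p_S$ gives (11). ∎

### A.5 Proof of Theorem 3.5

Fix a small $\alpha\in(0,1/2)$, and put $m=\lfloor\alpha k\rfloor$. In the first coordinate plane, let
$$z_j=(\cos(\pi j/m),\ \sin(\pi j/m),\ 0,\dots,0),\qquad 0\le j<m.$$
The sampler takes the first $k-m$ pool points. For each $j$, it also takes the point nearest to $z_j$ among the other $n-k+m$. If some choices coincide, it fills the batch arbitrarily.

The expected angle from $z_j$ to its chosen point is $O(n^{-1/(d-1)})=o(1/k)$. Thus, with probability $1-o(1)$, a uniform target labels every chosen point as it labels the corresponding $z_j$. The first $k-m$ points are independent of these choices. Let $p^*(s)$ be the probability that a uniform pair at angle $\pi s/k$ agrees on all the $z_j$. Then
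$$\mathbb Ep_S(s)\le(1-s/k)^{k-m}\min\{1,\ p^*(s)+o(1)\}.\tag{13}$$

The hyperplanes $z_j^\perp$ divide the coordinate plane into sectors of angle $\pi/m$. Let $\vartheta$ be the angle between the projections of the two hypotheses on this plane. Invariance under rotations of the plane gives
$$p^*(s)=\mathbb E(1-m\vartheta/\pi)_+\longrightarrow q(\alpha s),\qquad q(y)=\mathbb E(1-yW)_+.$$
Here $W$ is the angular speed of the projection of a point moving at unit speed along a uniformly random great circle.

The projection winds once, monotonically, during each revolution, so $\mathbb EW=1$. Also $W=\zeta/r$, where $r$ is the length of the projection and $\zeta$ is the independent variable defined in Section A.4. We have $\mathbb E\zeta^2=1/(d-1)$, and by (3) the density of $r$ is $(d-2)r(1-r^2)^{(d-4)/2}$. For $y\le1/2$,
$$\mathbb E(yW-1)_+=(d-2)\,\mathbb E\int_0^{y\zeta}(y\zeta-r)(1-r^2)^{(d-4)/2}\,dr=\frac{d-2}{2(d-1)}\,y^2+O(y^4).$$

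Since $q(y)=1-y+\mathbb E(yW-1)_+$ and $0\le q\le1$, it follows that for all $y\ge0$,
$$\Big|e^yq(y)-1+\frac{y^2}{2(d-1)}\Big|\le Cy^3e^y.$$

Insert (13) in (10). Its right side is at most $e^{-(1-\alpha)s}$, so dominated convergence applies. The upper limit of the ratio to uniform sampling is at most
$$\frac1{j!}\int_0^\infty s^je^{-s}\,e^{\alpha s}q(\alpha s)\,ds=1-\frac{(j+1)(j+2)}{2(d-1)}\,\alpha^2+O_d(\alpha^3),$$
with $j=0$ for chord length and $j=d-2$ for volume. Both values are below one when $\alpha$ is small enough. ∎
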